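# Partial Optimality in the Linear Ordering Problem by Lexicographic Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear ordering problem asks for a cheapest arrangement of a finite set, where each pair of elements is charged according to which of the two comes first. Stein and Andres (2024) give conditions on the costs under which part of an optimal arrangement can be fixed in advance. We give a short, self-contained proof of all these conditions by examining one solution, the lexicographically first optimal one. The two inductions needed to fix many pairs simultaneously disappear. The two shifting conditions become cases of one inequality that holds for sets of any size.

## 1. Introduction

This note concerns a family of preprocessing rules for the following NP-hard problem.

**Definition 1.1.** Let $A\neq\emptyset$ be finite, $P_A=\{ab\in A^2\mid a\neq b\}$ and $c\in\mathbb R^{P_A}$. The *linear ordering problem* is to minimize
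$$\varphi_c(x)=\sum_{a<_x b}c_{ab}$$
over all strict linear orders $x$ on $A$, where $a<_xb$ means that $a$ precedes $b$ in $x$.

Put $w_{ab}=c_{ab}-c_{ba}$ and $w_{aa}=0$. For $S,T\subseteq A$, put $w(S,T)=\sum_{u\in S}\sum_{v\in T}w_{uv}$, omitting braces around singletons. For $t\in\mathbb R$, put $t^\pm=\max(0,\pm t)$. Whenever a set $R\subseteq A$ is given, $D$ denotes $A\setminus R$. We call $R$ *initial* in an order if all of $R$ precedes all of $D$.

Stein & Andres (2024) state their main result as a series of propositions, collected below with their numbering. Part (i) has the longest original proof.

**Theorem 1.2** (Stein & Andres, 2024).

(i) *Transposition (4.4, 6.3).* Let $P\subseteq P_A$ be acyclic, and let every $ab\in P$ satisfy
$$w_{ab}+\sum_{d\in A\setminus\{a,b\}}(w_{ad}+w_{db})^+\le 0. \tag{1}$$
Then some optimal order has $a<b$ for all $ab\in P$ simultaneously.

(ii) *Grouping (4.8).* Let $R\subseteq A$, and let $w_{uv}\le0$ for all $uv\in R\times D$. Then $R$ is initial in some optimal order.

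(iii) *Conditional grouping (4.11).* Let $R\subseteq A$ and $ab\in R\times D$ satisfy
$$w_{ab}^-\ \ge\sum_{uv\in R\times D}w_{uv}^+ . \tag{2}$$
Then some optimal order has $a<b$.

(iv) *Shifting (4.15).* Let $R=\{a\}$, and let $w(A,d)\le0$ for all $d\in D$. Then $R$ is initial in some optimal order.

(v) *Generalized shifting (4.19).* Let $R=\{a,b\}$ with $a\ne b$, and let both $r\in R$ satisfy
$$\sum_{d\in D}\max\bigl(w_{ad}+w_{bd},\ w_{rd},\ w(d,D)\bigr)\le0. \tag{3}$$
Then $R$ is initial in some optimal order.

We simplify the proof in three ways. Firstly, we obtain (i) from a single exchange, with no extra work for simultaneity. Secondly, we obtain (ii) and (iii) from one estimate. Thirdly, we show that (3) is a pointwise condition, which lets us prove (iv) and (v) together, without case distinctions. The accompanying corollaries are derived in Section 4.4, and the iterative form of (iii) in Section 6.

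## 2. Related Work

The conditions above, and the rearrangements used to prove them below, are due to Stein & Andres (2024), who work with the improving maps of Shekhovtsov (2013). They define each map on $0/1$-vectors and compute its effect coordinate by coordinate. For (i), they then construct a sequence of transpositions that satisfies all pairs in $P$. This takes one induction for directed paths (their Lemma A.1) and another for acyclic digraphs (their Lemma 6.2). We know of no other published proof of (i). The later conditions of Stein et al. (2026) concern preorders and do not contain it.

Testing an optimal order against rearrangements of its blocks is classical (Younger, 1963; see also Charon & Hudry, 2010). Part (ii) is a non-strict form of the extended Condorcet criterion (Truchon, 1998; see also Ando et al., 2022).

Closest to (i) are the Major Order Theorem of Milosz & Hamel (2020) and its extension by Phung & Hamel (2025, Theorem 1), which has a short exchange proof. These results assume strict inequalities and constrain every optimal order, so compatibility is automatic. For equality, Phung & Hamel (2025, Theorem 4) fix the pairs that leave one set $S\subseteq A$. Such pairs never form a path $ab,bd$, whereas (i) allows any acyclic set.

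Breaking ties lexicographically is a standard way to make symmetry and dominance rules compatible (Crawford et al., 1996; Fischetti & Salvagnin, 2010; Chu & Stuckey, 2012). We do not claim this device as new. Our contribution is its use to shorten the proof of Theorem 1.2, together with the common generalization of (iv) and (v).

## 3. Preliminaries

We write an order as the word that lists $A$ from first to last. In sums, a subword stands for its set of letters. The subword of $x$ formed by the letters in $S$ is denoted $x|_S$.

A pair that two orders $x,y$ arrange alike costs the same in both. Hence
$$\varphi_c(y)-\varphi_c(x)=\sum_{uv:\ u<_yv,\ v<_xu}w_{uv}. \tag{4}$$
We call the pairs in this sum the *new pairs* of $y$.

**Definition 3.1.** Fix any strict linear order $\prec$ on $A$, the *reference order*. A word $y$ is *earlier* than a word $x$ if, at the first position where they differ, $y$ has the $\prec$-smaller letter. Let $x^*$ be the earliest optimal word.

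By this choice,
$$\text{every order earlier than }x^*\text{ costs strictly more than }x^*. \tag{5}$$

**Lemma 3.2.** *If $R$ is initial in $\prec$ but not in $x$, then every order that begins with $x|_R$ is earlier than $x$.*

*Proof.* Let $d$ be the first letter of $x$ outside $R$. The letters before $d$ form a proper prefix of $x|_R$. The next letter of $x|_R$ lies in $R$ and is therefore $\prec$-smaller than $d$. □

## 4. Partial Optimality Conditions

Each proof below takes an arbitrary order $x$ that violates the desired conclusion and exhibits an earlier order $y$ of no greater cost. By (5), it follows that $x\ne x^*$.

### 4.1. Transposition

The first rearrangement exchanges two letters.

**Proposition 4.1.** *If $a\prec b$ and (1) holds, then $a<_{x^*}b$.*

*Proof.* Suppose $b<_xa$, and write $x=L\,b\,M\,a\,N$. The word $y=L\,a\,M\,b\,N$ is earlier than $x$. Its new pairs are $ab$ and, for each $d\in M$, the pairs $ad$ and $db$. By (4) and (1),
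$$\varphi_c(y)-\varphi_c(x)=w_{ab}+\sum_{d\in M}(w_{ad}+w_{db})\le0. \tag{6}$$
Thus $x\neq x^*$. □

*Proof of Theorem 1.2(i).* Choose for $\prec$ a topological order of the acyclic digraph $(A,P)$. Proposition 4.1 applies to every $ab\in P$, with the same $x^*$. □

Inequality (6) uses neither $\prec$ nor optimality. So it also proves the further assertion of Stein & Andres (2024, Proposition 4.4) that, under (1), exchanging $a$ and $b$ whenever $b<a$ never increases the cost.

### 4.2. Grouping

The second rearrangement moves a set to the front.

**Proposition 4.2.** *If $R$ is initial in $\prec$ and $ab\in R\times D$ satisfies (2), then $a<_{x^*}b$.*

*Proof.* Suppose $b<_xa$. The word $y=x|_R\;x|_D$ is earlier than $x$ by Lemma 3.2. Its new pairs lie in $R\times D$ and include $ab$. By (4), the identity $w_{ab}=w_{ab}^+-w_{ab}^-$, and (2),
$$\varphi_c(y)-\varphi_c(x)\le-w_{ab}^-+\sum_{uv\in R\times D}w_{uv}^+\le0. \tag{7}$$
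Thus $x\ne x^*$. □

*Proof of Theorem 1.2(ii) and (iii).* Choose $\prec$ with $R$ initial. Then (iii) follows from Proposition 4.2. In (ii), the right-hand side of (2) is zero, so the proposition applies to every $ab\in R\times D$. □

### 4.3. Shifting

The third rearrangement moves a set to the front and sends the letters it overtakes to the back. As in the original treatment of shifting, we use the skew-symmetry of $w$.

**Proposition 4.3.** *If $R$ is initial in $\prec$ and*
$$w(T,d)\le w(d,D)\qquad\text{for all } d\in D\text{ and all }\emptyset\ne T\subseteq R, \tag{8}$$
*then $R$ is initial in $x^*$.*

*Proof.* Suppose $R$ is not initial in $x$. Write $x|_D=L\,N$, where $N$ consists of the letters that follow the last letter of $R$ in $x$. The word $y=x|_R\;N\,L$ is earlier than $x$ by Lemma 3.2.

For $d\in L$, the set $T_d=\{r\in R\mid d<_xr\}$ is nonempty. The new pairs of $y$ are the pairs $ud$ with $d\in L$ and $u\in T_d\cup N$. By (4) and (8),
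$$\begin{aligned}\varphi_c(y)-\varphi_c(x)&=\sum_{d\in L}w(T_d,d)+w(N,L)\\ &\le w(L,L)+w(L,N)+w(N,L)=0.\end{aligned}$$
Thus $x\ne x^*$. □

*Proof of Theorem 1.2(iv) and (v).* Choose $\prec$ with $R$ initial. It suffices to verify (8).

In (iv), we have $w_{ad}-w(d,D)=w(A,d)\le0$ for all $d\in D$.

In (v), the maximum indexed by $d$ in (3) is at least $w(d,D)$, and these lower bounds sum to $w(D,D)=0$. Hence (3) forces every maximum to equal $w(d,D)$. Taking $r=a$ and $r=b$ shows that $w_{ad}$, $w_{bd}$ and $w_{ad}+w_{bd}$ are all at most $w(d,D)$, which is (8). □

This completes the proof of Theorem 1.2.

### 4.4. Mirrored Conditions

Corollaries 4.5 and 4.12 of Stein & Andres (2024) are (i) and (iii) for the single pair $ba$. Their Corollaries 4.16 and 4.20 read as follows.

**Corollary 4.4.** *If the hypothesis of (iv) or (v) holds with every $w_{uv}$ replaced by $w_{vu}$, then $R$ comes last in some optimal order.*

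*Proof.* Apply Theorem 1.2 to the costs $c'_{uv}=c_{vu}$ and reverse the resulting word. The $c'$-cost of any word equals the $c$-cost of its reversal. □

## 5. Efficient Algorithms

For completeness, we recall why the conditions can be tested in polynomial time. Let $n=|A|$.

**Transposition and Shifting.** Evaluating (1) for all pairs takes time $\mathcal O(n^3)$. All row sums $w(d,A)$ can be computed in time $\mathcal O(n^2)$. Since $w(d,D)=w(d,A)-w(d,R)$, each set $R$ in (iv) or (v) can then be tested in time $\mathcal O(n)$. This gives $\mathcal O(n^2)$ in total for (iv) and $\mathcal O(n^3)$ for (v). The bound originally stated for (v) is $\mathcal O(n^4)$.

**Grouping.** A nonempty proper subset $R$ as in (ii) exists exactly when the digraph on $A$ with arcs $\{uv\mid w_{uv}>0\}$ is not strongly connected. In that case, any strong component with no outgoing arc will do. One can be found in time $\mathcal O(n^2)$ by depth-first search.

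**Conditional Grouping.** As Stein & Andres (2024) observe, minimizing the right-hand side of (2) for fixed $ab$ is a minimum directed $a$–$b$ cut problem with capacities $w^+$.

## 6. Combining Partial Optimality

Propositions 4.1–4.3 all describe the same word $x^*$, so conditions of different kinds combine without further proof.

**Corollary 6.1.** *Consider any collection of requirements of the following kinds:*

- *$a<b$, where $ab$ satisfies (1);*
- *$a<b$, where $ab\in R\times D$ satisfies (2) for a specified set $R$;*
- *$R$ is initial, where $R$ satisfies (8) or the hypothesis of (ii).*

*Suppose some order, of any cost, has $a<b$ for all the pairs involved and has all the sets involved initial. Then some optimal order meets all the requirements.*

*Proof.* Take that order as $\prec$. □

Stein & Andres (2024, Example 2) show that two conclusions drawn from (2) can conflict. This is consistent with the corollary: their sets $\{1,3\}$ and $\{2\}$ cannot both be initial in one order.

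Their Lemma 6.2, which we did not need, also follows at once. Let $\prec$ be a topological order of $(A,P)$. Exchanging any violated pair of $P$ makes the current word earlier. Hence repeating such exchanges, in any sequence, ends in an order that satisfies all of $P$.

Finally, we prove the iterative form of (iii), their Proposition 6.5. Let $X_P$ be the set of orders with $u<v$ for all $uv\in P$.

**Proposition 6.2.** *Let $P\subseteq P_A$ and $R\subseteq A$ with $P\cap(D\times R)=\emptyset$, and let $ab\in R\times D$ satisfy (2). For every $x\in X_P$, there is $y\in X_P$ with $a<_yb$ and $\varphi_c(y)\le\varphi_c(x)$. In particular, if $X_P$ contains an optimal order, it contains one with $a<b$.*

*Proof.* If $a<_xb$, take $y=x$. Otherwise take $y=x|_R\;x|_D$ and apply (7), which does not depend on $\prec$. A relation $u<_xv$ is lost only if $uv\in D\times R$, so $y\in X_P$. □

The assumption that $X_P$ contains an optimal order is implicit in the original, where $P$ records earlier valid decisions. It cannot be dropped.

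*Example 1.* Let $A=\{a,b,d\}$, $R=\{a\}$ and $P=\{bd\}$. Let $c_{bd}=1$ and let all other costs be zero. Then (2) holds and $P\cap(D\times R)=\emptyset$, but no optimal order lies in $X_P$.

## 7. Conclusion

All the partial optimality conditions of Stein & Andres (2024) follow from comparing the lexicographically first optimal order with one of three rearrangements of itself. The proof needs no induction and no composition of maps. It also extends shifting to sets of any size and shows that conditions of different kinds hold together whenever they fit one reference order.
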